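# Stable Recovery on Almost All Supports by Weighted $r$-Norm Minus 1-Norm Minimization: The Optimal Order of Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real $m\times N$ matrix with unit columns and mutual coherence $\mu$. Huang et al. [J. Comput. Math., 43 (2025), 43–62] proved that weighted $\ell_r-\alpha\ell_1$ minimization recovers $s$-sparse signals under a condition that requires $\mu<s^{-1/r}$ and $\alpha<N^{-r/2}$. We prove that if
$$\mu\le \frac{c}{\sqrt{s\log(2s)}},\qquad s\le cN,$$
then, outside a fraction $(s/N)^{\sqrt s}$ of the supports of size $s$, global minimizers recover every signal stably. The constant $c$ is absolute, so the coherence bound does not involve $N$, $r$ or $\alpha$. No randomness of the coefficients and no bound on $\|A\|$ are assumed. The same supports serve for all $r\in(0,1]$ and $\alpha\in[0,1]$ with $\alpha r<1$, and for all concave sparsity measures, including $\ell_0$. For each fixed $r$, the order of the coherence bound is optimal among bounds independent of $N$, for any stable recovery method.

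*Mathematics subject classification:* 94A12, 90C26, 60E15.

*Key words:* Compressed sensing, Mutual coherence, Non-convex minimization, Random support, Null space property.

## 1. Introduction

In compressed sensing one estimates a sparse or nearly sparse vector $x\in\mathbb R^N$ from
$$y=Ax+z, \tag{1.1}$$
where $A\in\mathbb R^{m\times N}$ has unit columns $A_1,\dots,A_N$ and $z$ is noise. Guarantees in terms of the mutual coherence $\mu=\max_{i\ne j}|\langle A_i,A_j\rangle|$ are useful because $\mu$ is easy to compute.

Zhou and Yu [20] introduced the penalty
$$\mathcal P_{r,\alpha}(x)=\|x\|_r^r-\alpha\|x\|_1^r,\qquad 0<r\le1,\quad 0\le\alpha\le1,\quad \alpha r<1 .$$
For bounded noise and Dantzig selector noise it leads to the models
$$\min_{\tilde x}\ \mathcal P_{r,\alpha}(\tilde x)\quad\text{s.t.}\quad \|y-A\tilde x\|_2\le\epsilon, \tag{1.2}$$
$$\min_{\tilde x}\ \mathcal P_{r,\alpha}(\tilde x)\quad\text{s.t.}\quad \|A^\top(y-A\tilde x)\|_\infty\le\epsilon. \tag{1.3}$$
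Restricted isometry conditions for this penalty appear in [19, 20]. Huang et al. [10] gave the first coherence condition and asked for optimal ones. Their condition requires
$$\mu<\big(s-1+2^{1/r-1}s^{1/r}\big)^{-1},\qquad \alpha^{1/r}N^{1/2}<1. \tag{1.4}$$

A guarantee for all supports cannot improve on $\mu<1/(2s-1)$ [4]. By the Welch bound [18], it is then confined to $s=O(\sqrt m)$ when $N\ge2m$. The experiments in [10], which use matrices designed to have small coherence, succeed at sparsities that violate $\mu<1/(2s-1)$. We therefore ask what coherence guarantees when a small fraction of the supports may be discarded.

For convex methods, Tropp [15], Candès and Plan [5], and Barg, Mazumdar and Wang [3] passed the square-root barrier with random supports and random signs. Their hypotheses involve $\log N$, together with the spectral norm or the mean square coherence. The $\ell_1$ mass of null vectors on random supports is studied in [6, 21]. For $\ell_0$, Tropp [15, 16] proved uniqueness results for generic coefficients.

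These results do not transfer directly to (1.2). The implications from $\ell_1$ recovery to non-convex recovery, due to Gribonval and Nielsen [9] and Tran and Webster [14], use all supports at once. An example in [14] shows that the implication can fail on a fixed support.

We show that $\mu\le c/\sqrt{s\log(2s)}$ and $s\le cN$ suffice for every signal on almost every support, simultaneously for all $(r,\alpha)$. We also show that this order cannot be improved for stable recovery. The proof counts the sets on which an approximate null vector can be large. It has to overcome two difficulties. The count must cover arbitrarily many scales of magnitude, since $r$ may be arbitrarily small. It must also avoid the factor $\log N$ that a union bound over the columns would put into the coherence condition.

Section 2 states the lemmas, and Section 3 states the main results. Section 4 discusses measurement matrices. The proofs are in Section 5, and Section 6 concludes.

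## 2. Preliminaries

The letters $C,c$ denote positive absolute constants, which may change from line to line. The vector $x_T$ agrees with $x$ on $T\subset[N]$ and vanishes elsewhere. Put
$$G=A^\top A,\qquad H=G-I,\qquad H(a,b)=a^\top Hb .$$
Then $|H_{ij}|\le\mu$. Since $h=Gh-Hh$,
$$\|h\|_\infty\le\mu\|h\|_1+\|Ah\|_2. \tag{2.1}$$
The norm $\|w\|_{(\kappa)}$ is the average of the $\kappa$ largest numbers $|w_j|$. Fewer than $\kappa$ entries of $w$ exceed it in modulus.

We regard distributions on $[N]$ as vectors. Inside $H(\cdot,\cdot)$, an index $j$ stands for the basis vector $e_j$. Relative entropy is written $\mathrm{KL}$, mutual information is $I(\cdot\,;\cdot)$, and $\xi_i$ are independent uniform signs.

Let $\|Y\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{Y^2/t^2}\le2\}$. We use the standard equivalences between sub-Gaussian tail, moment and Laplace transform bounds [17]. With the Gibbs variational principle they give, for $Y$ centered under $\mathbb P$,
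$$|\mathbb E_{\mathbb Q}Y|\le C\|Y\|_{\psi_2(\mathbb P)}\sqrt{\mathrm{KL}(\mathbb Q\|\mathbb P)}. \tag{2.2}$$

**Standing assumptions for the lemmas.** We have $R:=N/s\ge3$. The number $n$ is at least $s$ and exceeds a sufficiently large absolute constant. The coherence of $A$ is at most
$$\mu:=(n\log n)^{-1/2}. \tag{2.3}$$
In the lemmas and their proofs, $\mu$ denotes this upper bound. In particular, $1/n\le\mu\le e^{-32}$.

**Definition 2.1.** A distribution $\nu$ on $[N]$ is *$\beta$-regular* if $H(\pi-\nu,\pi-\nu)\le\beta\,\mathrm{KL}(\pi\|\nu)$ for all distributions $\pi$.

**Lemma 2.1.** *For $\beta>0$, every distribution $\nu$ is a finite mixture $\nu=\mathbb E\nu_W$ of $\beta$-regular distributions such that*
$$\nu_W\le e^{8\mu/\beta}\nu,\qquad \beta\,\mathbb E\,\mathrm{KL}(\nu_W\|\nu)\le\mathbb E H(\nu_W-\nu,\nu_W-\nu).$$

The next lemma improves the trivial bound $C\mu$ by a factor $\sqrt\ell$. This gain removes the dependence on $N$.

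**Lemma 2.2.** *Let $\ell\ge2$ be even. Let $\nu$ be $(\mu/\ell)$-regular with $\|\nu\|_\infty\le\mu^{2\ell}e^{-24\ell}$, and let $X\sim\nu$. With fewer than $\mu^{-\ell}$ exceptions, the indices $j$ satisfy*
$$\|H(X-\nu,j)\|_{\psi_2}\le C\mu/\sqrt\ell .$$

**Lemma 2.3.** *Let $\ell\ge2$ be even, let $\kappa=\lceil\mu^{-3\ell}\rceil\le N$, and let $b\le n$ be a positive integer. Call a sequence $(j_1,\dots,j_b)$ tame if*
$$\mathbb E\Big\|\sum_{i=1}^b\xi_iHe_{j_i}\Big\|_{(\kappa)}\le C_1\mu\sqrt{\frac{b\log N}{\ell}}. \tag{2.4}$$
*For a suitable absolute constant $C_1$, one can attach to each sequence $\mathbf j$ of length less than $b$ a list $\Lambda(\mathbf j)$ of fewer than $\kappa$ indices, with the following property. Every finite multiset of indices splits into tame sequences, one sequence $\mathbf j$ of length less than $b$, and a multiset of elements of $\Lambda(\mathbf j)$.*

In the last two lemmas, $1\le K\le c_0n$ for a small absolute constant $c_0$, and $\theta=(K/n)^{1/8}$.

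**Lemma 2.4.** *For $1\le k\le K$ there is a set of at most $R^{C\theta k}$ pairs $(w,g)\in\mathbb R^N\times\mathbb R^m$ with the following property. If $\|u\|_\infty\le1$ and $\|u\|_1\le k$, then some pair satisfies:*

1. *$\|Au-g\|_2^2\le Ck/\theta$;*
2. *the set $\{j:|(Hu-w)_j|>1/16\}$ has at most $R^\theta$ elements and contains no $j$ with $|u_j|>1/2$.*

Define
$$\Phi(h)=\sum_i\min(|h_i|,1)+\sqrt n\,\|Ah\|_2 .$$

**Lemma 2.5.** *There is a family $\mathcal T_K$ of subsets of $[N]$, with at most $2^{8t+2}R^{C_2\theta K}$ members of each size $t$, where $C_2$ is absolute, such that every $h$ with $\Phi(h)\le K$ has a set $T\in\mathcal T_K$ satisfying*
$$\{i:|h_i|>1\}\subset T\subset\{i:|h_i|>1/2\}.$$

## 3. Main Results

Let $\mathcal F$ be the class of concave nondecreasing functions $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. A jump at $0$ is allowed. Write $F(h)=\sum_if(|h_i|)$.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Suppose that $A$ has unit columns and coherence $\mu$, and that*
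$$\mu\le\frac{c}{\sqrt{s\log(2s)}},\qquad 1\le s\le cN. \tag{3.1}$$
*Then all but a fraction $(s/N)^{\sqrt s}$ of the sets $S\subset[N]$ of size $s$ satisfy*
$$F(h_S)\le\frac14F(h)+s\,f\!\left(\frac{C\|Ah\|_2}{\sqrt s}\right)\qquad\text{for all }h\in\mathbb R^N,\ f\in\mathcal F. \tag{3.2}$$

We call such sets *good*. Goodness does not depend on the signal, the noise or the penalty.

**Theorem 3.2.** *Assume (3.1), and let $S$ be good. Let $x\in\mathbb R^N$, $0<r\le1$, $0\le\alpha\le1$ and $\alpha r<1$. If $\|z\|_2\le\epsilon$, every minimizer $\hat x$ of (1.2) satisfies*
$$\|\hat x-x\|_r^r\le\frac{C}{1-\alpha r}\Big(\|x_{S^c}\|_r^r+s^{1-r/2}\epsilon^r\Big). \tag{3.3}$$
*If $\|A^\top z\|_\infty\le\epsilon$, every minimizer $\hat x$ of (1.3) satisfies*
$$\|\hat x-x\|_r^r\le\frac{C}{(1-\alpha r)^2}\Big(\|x_{S^c}\|_r^r+s^{2-r}\epsilon^r\Big). \tag{3.4}$$
*The same bounds hold for every feasible $\hat x$ with $\mathcal P_{r,\alpha}(\hat x)\le\mathcal P_{r,\alpha}(x)$.*

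The last assertion makes the relevant sublevel sets compact, so minimizers exist. Our third theorem shows that (3.1) has the right order.

**Theorem 3.3.** *Fix $r\in(0,1]$ and $B\ge1$. For all sufficiently large $s$ there is a matrix $A$ with $N=s^2$ unit columns and coherence at most $C(r,B)/\sqrt{s\log s}$ with the following property. For every map $\Delta:\mathbb R^m\to\mathbb R^N$, at most a fraction $s^{-s/8}$ of the sets $S$ of size $s$ satisfy*
$$\|\Delta(Ax)-x\|_r^r\le B\|x_{S^c}\|_r^r\qquad\text{for all }x\in\mathbb R^N. \tag{3.5}$$

**Remark 3.1.** Since $\|\cdot\|_2\le\|\cdot\|_r$, a signal supported on a good set satisfies $\|\hat x-x\|_2\le C(s,r,\alpha)\epsilon$ in both models. This is the form of the conclusions in [10]. At the price of the exceptional supports, (3.1) replaces the order $s^{-1/r}$ in (1.4) by $(s\log s)^{-1/2}$, and it allows $\alpha=1$ for every $r<1$.

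**Remark 3.2.** If $x$ is supported on a good set and $Ah=0$, then (3.2) and the subadditivity of $f$ give
$$F(x+h)\ge F(x)+\tfrac12F(h).$$
Hence $x$ is the unique minimizer of every nonzero penalty $F$ on $\{\tilde x:A\tilde x=Ax\}$. In particular, every signal on a good support is the unique sparsest representation of its measurements. The results in [15, 16] concern generic signals.

**Remark 3.3.** The results in [3, 5] allow larger coherence when additional information on $A$ is available, so Theorem 3.2 does not contain them. Theorem 3.3 shows that coherence alone cannot give stable recovery in that larger range.

## 4. Measurement Matrices

### 4.1. Matrices near the Welch bound

The construction used in [10] aims at $\mu\le L/\sqrt m$ with $L$ bounded. For every such matrix, (3.1) holds once
$$m\ge CL^2s\log(2s),\qquad s\le cN .$$
In contrast, (1.4) and the Welch bound force $m\ge s^{2/r}/2$ when $N\ge2m$. Our constants are far from practical, so this comparison concerns orders of growth and not the particular dimensions tested in [10].

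### 4.2. Polynomial matrices

We recall DeVore's construction [7]. Let $q>d$ be prime. For each polynomial over $\mathbb F_q$ of degree at most $d$, take the indicator of its graph in $\mathbb F_q^2$, divided by $\sqrt q$. Two such graphs share at most $d$ points. This gives $q^{d+1}$ unit columns in dimension $m=q^2$, with $\mu\le d/q$. Theorem 3.3 uses $d=3$.

## 5. Proofs

Several ingredients are adapted from earlier work:

- Decomposing a measure into concentrated pieces is in the spirit of Austin [2].
- Conditioning to reduce mutual information is used by Raghavendra and Tan [12].
- Tensor powers underlie the bounds of Welch [18] and Alon [1].
- Maurey's sampling method was applied to sparse recovery in [13].
- The encoding in Lemma 2.5 is of Kleitman–Winston type [11]. It uses a Frobenius norm estimate related to the rank bounds in [16].

**Proof of Lemma 2.1.** Work on the simplex of distributions on the support of $\nu$, and put $\Psi(\pi)=H(\pi,\pi)-\beta\,\mathrm{KL}(\pi\|\nu)$. By Carathéodory's theorem, the concave envelope of $\Psi$ at $\nu$ equals $\mathbb E\Psi(\nu_W)$ for a finite mixture $\nu=\mathbb E\nu_W$. The inequality $\mathbb E\Psi(\nu_W)\ge\Psi(\nu)$ is the last assertion of the lemma.

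Let $\langle a,\cdot\rangle$ support the envelope at the relative interior point $\nu$. Each $\nu_W$ maximizes $\Psi-\langle a,\cdot\rangle$. Entropy has infinite slope at the boundary, so $\nu_W$ is an interior critical point, and
$$\nu_W(i)\ \propto\ \nu(i)\exp\big((2(H\nu_W)_i-a_i)/\beta\big).$$
As $\|H\nu_W\|_\infty\le\mu$, the ratio of any two components is at most $e^{8\mu/\beta}$. Averaging gives $\nu_W\le e^{8\mu/\beta}\nu$.

The increment of $\Psi-\langle a,\cdot\rangle$ from the critical point $\nu_W$ to $\pi$ is exactly
$$H(\pi-\nu_W,\pi-\nu_W)-\beta\,\mathrm{KL}(\pi\|\nu_W).$$
It is nonpositive, which proves regularity. □

**Proof of Lemma 2.2.** For integers $t\ge0$ put
$$\beta_t=2^t\mu/\ell,\qquad \delta_t=\mu^{2\ell}\exp(-24\ell\,2^{-t}).$$
Let $\mathcal R_t$ consist of the $\beta_t$-regular $\nu$ with $\|\nu\|_\infty\le\delta_t$. Let $\tau_t$ be the supremum of $\|H(X-\nu,J)\|_{\psi_2}$ over independent $X\sim\nu\in\mathcal R_t$ and $J\sim\pi$ with $\|\pi\|_\infty\le\mu^\ell$. Clearly $\tau_t\le3\mu$. We shall prove
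$$\tau_t^2\le C\mu\big(\tau_{t+1}/\sqrt\ell+\beta_t\big). \tag{5.1}$$

Fix $\nu\in\mathcal R_t$, and write $\beta=\beta_t$ and $\tau=\tau_{t+1}$. Every distribution $\sigma$ with $\|\sigma\|_\infty\le\mu^{2\ell}$ satisfies
$$\|\sigma-\nu\|_2^2\le4\mu^{2\ell}\sum_i\big(\sqrt{\sigma_i}-\sqrt{\nu_i}\big)^2\le\beta\,\mathrm{KL}(\sigma\|\nu). \tag{5.2}$$

*Step 1: one dependent pair.* Let $(X,X')$ have marginals $\sigma,\sigma'\le e^{8\mu/\beta}\nu$ and mutual information $\iota$. We claim that
$$|\mathbb EH(X-\nu,X'-\nu)|\le C\tau\sqrt\iota+C\beta\big(\mathrm{KL}(\sigma\|\nu)+\mathrm{KL}(\sigma'\|\nu)\big). \tag{5.3}$$

Apply Lemma 2.1 to $\sigma$ and $\sigma'$ with parameter $2\beta$. The components are at most $e^{12\mu/\beta}\nu$, so they belong to $\mathcal R_{t+1}$. Generate labels $W$ from $X$ and $W'$ from $X'$ by Bayes' rule, using independent randomness. The expectation in (5.3) equals
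$$\mathbb EH(X-\sigma_W,X')+\mathbb EH(\sigma_W,X'-\sigma'_{W'})+\mathbb EH(\sigma_W-\nu,\sigma'_{W'}-\nu).$$

Since $I((W,X);X')=\iota$, inequality (2.2), applied with the product law as $\mathbb P$, bounds the modulus of the first term by $C\tau\sqrt\iota$. In the second term, replace $\sigma_W$ by a fresh sample $X''$ from it. Then $X''\sim\sigma$ and $I(X'';(W',X'))\le\iota$, so the same bound holds.

For the third term, the positive semidefiniteness of $G$ gives
$$|H(a,b)|\le\tfrac12H(a,a)+\tfrac12H(b,b)+\|a\|_2^2+\|b\|_2^2 .$$
By regularity and (5.2), that term has modulus at most
$$\tfrac32\beta\,\mathbb E\big[\mathrm{KL}(\sigma_W\|\nu)+\mathrm{KL}(\sigma'_{W'}\|\nu)\big].$$
Put $D_0=\mathrm{KL}(\sigma\|\nu)$ and $D_1=\mathbb E\,\mathrm{KL}(\sigma_W\|\sigma)$, so that $\mathbb E\,\mathrm{KL}(\sigma_W\|\nu)=D_0+D_1$. Lemma 2.1, regularity, $H\succeq-I$ and (5.2) give
$$2\beta D_1\le\mathbb EH(\sigma_W-\nu,\sigma_W-\nu)-H(\sigma-\nu,\sigma-\nu)\le\beta(D_0+D_1)+\beta D_0 .$$
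Thus $D_1\le2D_0$, and likewise for $\sigma'$. This proves (5.3).

*Step 2: a double sum.* Let $1\le p\le\ell$, and let $X_1,\dots,X_p,X_1',\dots,X_p'$ be independent with law $\nu$. Put
$$Z=\sum_{i,j\le p}H(X_i-\nu,X'_j-\nu).$$
For $|\lambda|\le1/(\beta p)$, let $\mathbb Q$ have density $e^{\lambda Z}/\mathbb Ee^{\lambda Z}$, and let $D_*=\mathrm{KL}(\mathbb Q\|\nu^{\otimes2p})$.

Each summand of $Z$ has modulus at most $4\mu$. Hence, under $\mathbb Q$, the law of one variable given all the others is at most $e^{8\mu/\beta}\nu$. By averaging, this remains true given any subset of the others.

We may therefore apply (5.3) to $(X_i,X'_j)$ conditionally on $(X_{<i},X'_{<j})$. By the chain rule, the $p^2$ conditional mutual informations sum to $I(X_{\le p};X'_{\le p})\le D_*$. For each fixed $j$, the expected divergences from $\nu$ of the conditional laws of the $X_i$ sum to at most $D_*$. The symmetric statement holds for each fixed $i$. The Cauchy–Schwarz inequality gives
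$$|\mathbb E_{\mathbb Q}Z|\le Cp\,\big(\tau\sqrt{D_*}+\beta D_*\big).$$
Consequently, for $|\lambda|\le c/(\beta p)$,
$$\log\mathbb Ee^{\lambda Z}=\lambda\mathbb E_{\mathbb Q}Z-D_*\le C\lambda^2p^2\tau^2 .$$
This Bernstein-type bound implies
$$\|Z\|_{L^\ell}\le Cp\,\big(\tau\sqrt\ell+\beta\ell\big). \tag{5.4}$$

Let $U=A\sum_i(e_{X_i}-\nu)$, and define $U'$ likewise. Put $V_i=\#\{j:X'_j=X_i\}$. Then
$$|\langle U,U'\rangle-Z|\le\sum_iV_i+2p^2\mu^{2\ell},\qquad \mathbb EV_i^\ell\le\sum_{v\ge1}v^\ell(p\mu^{2\ell})^v\le\mu^\ell .$$
Since $\beta\ell\ge\mu$, the bound (5.4) also holds for $\langle U,U'\rangle$.

*Step 3: tensor powers.* Let $J,J'$ be further independent indices with law $\pi$, where $\|\pi\|_\infty\le\mu^\ell$. Then $\mathbb E\langle A_J,A_{J'}\rangle^\ell\le2\mu^\ell$. By the Cauchy–Schwarz inequality,
$$\mathbb E\langle A_J,U\rangle^\ell=\big\langle\mathbb EA_J^{\otimes\ell},\mathbb EU^{\otimes\ell}\big\rangle\le\big(2\mu^\ell\,\mathbb E\langle U,U'\rangle^\ell\big)^{1/2}.$$
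With $\gamma^2=\mu(\tau/\sqrt\ell+\beta)$, this yields $\|\langle A_J,U\rangle\|_{L^\ell}\le C\gamma\sqrt{p\ell}$.

Put $Y=\langle A_J,A_{X_1}-A\nu\rangle$. Given $J$, the variable $\langle A_J,U\rangle$ is a sum of $p$ independent copies of $Y$. The inequalities of Jensen and Markov give, for $a>0$,
$$\mathbb P(Y\ge a)^p\le\mathbb P(\langle A_J,U\rangle\ge pa)\le\big(C\gamma\sqrt{\ell/p}\,/a\big)^\ell .$$
The same holds for $-Y$. For $1\le d\le\ell$, choose $p=\lfloor\ell/d\rfloor$ to obtain $\mathbb P(|Y|>C\gamma\sqrt d)\le2e^{-d}$.

The event $X_1=J$ has probability at most $e^{-\ell}$. Outside it, $|H(X_1-\nu,J)-Y|\le\mu^{2\ell}\le\gamma$. Therefore
$$\mathbb P\big(|H(X_1-\nu,J)|>C\gamma\sqrt d\big)\le3e^{-d}\qquad(1\le d\le\ell).$$
For $d>\ell$ this probability vanishes, because $\gamma\sqrt\ell\ge\mu$. This proves (5.1).

*Step 4: closing the recursion.* The number $\Gamma=\sup_t2^{-t}\tau_t\sqrt\ell/\mu$ is finite, and (5.1) gives $\Gamma^2\le C(2\Gamma+1)$. Thus $\tau_0\le C\mu/\sqrt\ell$. If at least $\mu^{-\ell}$ indices $j$ violated this bound for some $\nu\in\mathcal R_0$, the uniform distribution on them would contradict the definition of $\tau_0$. □

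**Proof of Lemma 2.3.** First let $X_1,\dots,X_b$ be random indices, independent of the signs, whose successive conditional laws have all atoms at most $1/\kappa$. We show that (2.4) holds on average for this sequence.

Decompose each conditional law by Lemma 2.1 with $\beta=\mu/\ell$. Generate $X_i$ by first drawing a component $\nu_i$ and then sampling from it. Since $\|\nu_i\|_\infty\le e^{8\ell}\mu^{3\ell}\le\mu^{2\ell}e^{-24\ell}$, Lemma 2.2 applies. Let $E_i$ be its exceptional set. With $d_i=H(e_{X_i}-\nu_i)$, write
$$He_{X_i}=A^\top A\nu_i-\nu_i+(d_i)_{E_i}+(d_i)_{E_i^c}.$$

A vector $v$ with $\kappa$ nonzero entries equal to $\pm1/\kappa$ has $\|Av\|_2^2\le2\mu$. Hence $\|A^\top g\|_{(\kappa)}\le\sqrt{2\mu}\,\|g\|_2$ for all $g$. Also $\|A\nu_i\|_2^2\le2\mu$. The first terms therefore contribute at most $2\mu\sqrt b$ to the expectation.

Since $\|\cdot\|_{(\kappa)}\le\|\cdot\|_1/\kappa$, the second and third terms contribute at most $b(1+2\mu^{1-\ell})/\kappa\le C\mu$.

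In each coordinate, the last terms form a martingale whose increments have conditional $\psi_2$ norm at most $C\mu/\sqrt\ell$. The expected maximum over the $N$ coordinates is at most $C\mu\sqrt{b\log N/\ell}$. As $\log N\ge\ell$, this proves the averaged bound and fixes $C_1$.

Now call a sequence of length $b$ *rich* if it is not tame. Call a shorter sequence rich if it has at least $\kappa$ rich one-term extensions. The empty sequence is not rich, since otherwise choosing rich extensions uniformly at random would contradict the averaged bound. For $\mathbf j$ not rich, let $\Lambda(\mathbf j)$ list its rich extensions. Let all other lists be empty.

Given a multiset, start from the empty sequence and repeatedly append an unused element outside the current list. The sequence never becomes rich. Whenever it reaches length $b$ it is tame, and we set it aside and restart. When no step is possible, all unused elements lie in the current list. □

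The next two proofs use two elementary counting facts.

**(a)** Let $b_1,\dots,b_N$ satisfy $\|b_j\|_2^2\le\lambda$. Then the set $\{(\langle b_j,g\rangle)_j:\|g\|_2\le\rho\}$ has an $\ell_\infty$ net of radius $1/32$ with at most $\binom{2N+M}{M}\le(2N+1)^M$ points, where $M=\lfloor32^2\lambda\rho^2\rfloor$.

This is the perceptron argument. While some $|\langle b_j,g\rangle|>1/32$, subtract $\pm b_j/(32\lambda)$ from $g$. Each step lowers $\|g\|_2^2$ by more than $1/(32^2\lambda)$, so there are at most $M$ steps. The signed multiset of steps determines the net point.

**(b)** If $1\le k\le K$ and $M\le Ck^2/(\theta^2n)$, then $\binom{2N+M}M\le R^{C'\theta k}$ with $C'$ absolute.

Indeed, put $v=k/(\theta^2n)\le\theta^6$. Then $M\le Cvk$ and $N/(vk)\le R/(\theta v)^2$. The logarithm of the binomial coefficient is therefore at most $Cvk\log\big(CR/(\theta v)^2\big)\le C'\theta k\log R$.

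**Proof of Lemma 2.4.** If $\mu k\le1/16$, the pair $(0,0)$ suffices, since $\|Au\|_2^2\le k+\mu k^2\le2k$. Assume from now on that $\mu k>1/16$. As $\theta\ge n^{-1/8}$, this gives $\theta k\ge1$.

*Case 1: $\theta^2\log N<8\log n$.* The vector $u$ is the mean of a random vector with values in $\{0,\pm ke_1,\dots,\pm ke_N\}$. By Hoeffding's inequality, some average $\tilde u$ of
$$M=\lceil C\mu^2k^2\log N\rceil\le C'k^2/(\theta^2n)$$
samples satisfies $\|H(u-\tilde u)\|_\infty\le1/32$. By (b), there are at most $R^{C\theta k}$ such averages.

For each average that occurs, fix one admissible $u_0$ that it approximates in this sense, and use the pair $(Hu_0,Au_0)$. Then $\|H(u-u_0)\|_\infty\le1/16$, and
$$\|A(u-u_0)\|_2^2\le\|u-u_0\|_1\,\|G(u-u_0)\|_\infty\le5k .$$

*Case 2: $\theta^2\log N\ge8\log n$.* Here $N\le R^2$. Let $\ell$ be the largest even integer with $n^{4\ell}\le N^{\theta^2}$. Then
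$$\ell\ge2,\qquad \frac{\log N}\ell\le\frac{8\log n}{\theta^2},\qquad \kappa=\lceil\mu^{-3\ell}\rceil\le N^{\theta^2}\le R^\theta .$$
Round each $u_j/\theta$ to a neighbouring integer, independently and without bias. Markov's inequality yields $v\in\mathbb Z^N$ with
$$\|v\|_1\le3k/\theta,\qquad\|u-\theta v\|_\infty\le\theta,\qquad\|A(u-\theta v)\|_2^2\le3\theta k .$$

Write $v$ as a sum of $\|v\|_1$ signed basis vectors, and split their indices by Lemma 2.3 with $b=\lceil\theta k\rceil$. There are at most $3/\theta^2$ tame sequences. By (2.3), the right side of (2.4) is at most $C\theta^{-1/2}\sqrt{k/n}\le C\theta^{7/2}$.

Let $\sum_i\sigma_ie_{j_i}$ be the tame part of $v$, and let $\chi_i$ be independent Bernoulli variables of mean $\theta^2$. Put
$$d=\theta^{-1}\sum_i(\chi_i-\theta^2)\sigma_ie_{j_i},\qquad\tilde u=\theta v+d .$$
A centered variable in $[-1,1]$ is dominated in convex order by a uniform sign. Summing over the tame sequences therefore gives $\mathbb E\|Hd\|_{(\kappa)}\le C\sqrt\theta$. There are at most $2k$ indices with $|u_j|>1/2$, so Hoeffding's inequality gives
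$$\mathbb E\max_{j:|u_j|>1/2}|(Hd)_j|\le C\theta^{-1}\mu\sqrt{(k/\theta)\log n}\le C\sqrt\theta .$$
Also $\mathbb E\|Ad\|_2^2\le3k/\theta$ and $\mathbb E\sum_i\chi_i\le3\theta k$. Fix an outcome for which each of these four quantities is at most five times its stated bound.

Set $g=A\tilde u$ and $w=H\tilde u+w'$, where $w'$ approximates $G(u-\theta v)$ to within $1/32$ and is taken from the net in (a). Then $\|Au-g\|_2^2\le Ck/\theta$, and
$$Hu-w=\big(G(u-\theta v)-w'\big)-(u-\theta v)-Hd .$$
Outside a set of fewer than $\kappa$ indices, none of which has $|u_j|>1/2$, the entries of this vector have modulus at most $1/32+\theta+C\sqrt\theta$. This is at most $1/16$ when $c_0$ is small.

The pair $(w,g)$ is determined by four pieces of data: the signed short sequence, the signed elements of its list, the selected signed indices, and $w'$. The number of possibilities is at most
$$(2N+1)^{b}\,(2\kappa+1)^{3k/\theta}\,(2N+1)^{15\theta k}\,(2N+1)^{C\theta k}\le R^{C'\theta k}.\qquad\square$$

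**Proof of Lemma 2.5.** For $|T|\le2K$, let $\Pi_T$ be the orthogonal projection onto the span of the columns indexed by $T$. Call $j\notin T$ *close* to $T$ if $\|\Pi_TA_j\|_2^2>16\mu^2K$, and *far* otherwise.

*Step 1: at most $|T|$ indices are close.* Split the range of $\Pi_T$ as $V_1\oplus V_0$, where $V_1$ is spanned by the left singular vectors of the submatrix $A_T$ with squared singular value at least $1/2$. For $j\notin T$, the projection of $A_j$ onto $V_1$ has squared norm at most $2\mu^2|T|$. Moreover,
$$d:=\dim V_0\le4\|H_{TT}\|_F^2\le4\mu^2|T|^2 .$$
Let $E$ be the set of close indices. The squared norms of their projections onto $V_0$ sum to at most the sum of the $d$ largest eigenvalues of $G_{EE}$. That sum is at most $d+\sqrt d\,\mu|E|$. Hence
$$16\mu^2K|E|\le\sum_{j\in E}\|\Pi_TA_j\|_2^2\le4\mu^2|T|(|T|+|E|)\le8\mu^2K(|T|+|E|),$$
and so $|E|\le|T|$.

*Step 2: predicting the far coordinates.* Let $1\le k\le K$. Suppose that $u$ vanishes on $T$ and
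$$\|u\|_\infty\le1,\qquad\|u\|_1+\sqrt n\,\|(I-\Pi_T)Au\|_2\le k. \tag{5.5}$$
Take $(w,g)$ from Lemma 2.4, and write
$$u_j=\langle A_j,(I-\Pi_T)Au\rangle+\langle\Pi_TA_j,Au-g\rangle+\langle\Pi_TA_j,g\rangle-(Hu)_j .$$

Approximate the first term by (a) with $M\le Ck^2/n$, and count the possibilities by (b). On the far coordinates, approximate the second term by (a) with
$$M\le C\mu^2Kk/\theta=C\theta^7k/\log n .$$
Since $N\le Rn$, this net also has at most $R^{C\theta k}$ points. The third term is determined by $g$, and $Hu$ is approximated by $w$.

We obtain a vector $\hat u$ from a set of at most $R^{C\theta k}$ vectors that depends only on $T$ and $k$. It satisfies $|\hat u_j-u_j|\le1/8$ for all far $j$ outside the exceptional set of Lemma 2.4.

Put $Q=\{j\text{ far}:|\hat u_j|>5/8\}$. Then $Q$ contains every far $j$ with $|u_j|>3/4$, and at most $R^\theta$ indices with $|u_j|\le1/2$. It belongs to a family $\mathcal Q(T,k)$, fixed in advance, of size at most $2^{\omega k}$, where $\omega=C\theta\log_2R$.

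*Step 3: encoding.* Given $h$ with $\Phi(h)\le K$, start with $T=E=\emptyset$. Repeat the following moves, recording a string of bits.

- **Move I.** If some index outside $E$ is close to $T$, take the least such $j$. Add it to $T$ if $|h_j|>1$, and to $E$ otherwise. Record this decision in one bit.
- **Move II.** Otherwise put $\tau=\|h_{T^c}\|_\infty$. Record in one bit whether $\tau\le1$, and stop if so. If $\tau>1$, put
$$u=h_{T^c}/\tau,\qquad k_u=\|u\|_1+\sqrt n\,\|Ah\|_2/\tau\in[1,K].$$
Record $a=\lceil\omega k_u\rceil$ in unary. Condition (5.5) holds with $k=\min(a/\omega,K)$, so the set $Q\in\mathcal Q(T,k)$ can be recorded in $a$ further bits. Let $B=\{j\in Q:|u_j|>1/2\}$. Record $|B|$ in unary, record $B$ as a subset of $Q$, and add $B$ to $T$.

The string determines the whole evolution of $(T,E)$ without knowledge of $h$. Throughout, $T\subset\{i:|h_i|>1/2\}$, so $|T|\le2K$. At termination, $T$ contains $\{i:|h_i|>1\}$. Let $t$ be its final size.

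Indices in $E$ remain close as $T$ grows, and they never enter $T$. By Step 1, Move I occurs at most $2t$ times.

In a non-terminal Move II, the largest coordinate of $u$ lies outside $E$ and is therefore far. So $B\ne\emptyset$. Since $|Q|\le|B|+R^\theta$, we have $\binom{|Q|}{|B|}\le(2R^\theta)^{|B|}$. The move thus costs at most
$$2\omega k_u+|B|(6+\theta\log_2R)$$
bits.

Between successive non-terminal occurrences of Move II, $\tau$ is multiplied by at most $3/4$. Coordinate $i$ contributes $|h_i|/\tau$ to $k_u$ only when $\tau\ge\max(|h_i|,1)$. Summing the geometric series gives $\sum k_u\le4\Phi(h)\le4K$, regardless of the number of scales.

The string therefore has length at most $8t+1+C_2\theta K\log_2R$. Take $\mathcal T_K$ to be the family of all final sets. □

**Proof of Theorem 3.1.** Put $n=Ds$, where $D$ is a large absolute constant chosen below. The constants in the lemmas do not depend on $D$. If $c$ is small enough in terms of $D$, then (3.1) implies the standing assumptions and $R\ge2^{160}$.

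Let $S$ be uniform among the sets of size $s$. For $|T|=t$ and $a\ge0$,
$$\mathbb P(|S\cap T|\ge a)\le2^tR^{-a}. \tag{5.6}$$
Consider the event that, for all integers $1\le K\le c_0n$ and all $T\in\mathcal T_K$,
$$|S\cap T|\le\frac{|T|}{16}+C_2K^{9/8}n^{-1/8}+\frac{\sqrt n}{100}.$$
By Lemma 2.5 and (5.6), it fails with probability at most
$$n\sum_{t\ge0}2^{9t+2}R^{-t/16-\sqrt n/100}\le8nR^{-\sqrt n/100}\le R^{-\sqrt s},$$
provided $D$ is large. Fix $S$ in this event.

Let $h\ne0$, let $\Phi=\Phi(h)$, and let $0<\tau<\tau_*:=\min(1,\|h\|_\infty)$. Then $1\le\Phi(h/\tau)\le\Phi/\tau$. Apply Lemma 2.5 to $h/\tau$ with $K=\lceil\Phi/\tau\rceil$. This gives
$$\#\{i\in S:|h_i|>\tau\}\le\frac{\#\{i:|h_i|>\tau/2\}}{16}+\min\Big\{s,\ Cn\Big(\frac\Phi{n\tau}\Big)^{9/8}\Big\}+\frac{\sqrt n}{100}.$$
If $K>c_0n$, this inequality is trivial, because the minimum equals $s$ for a suitable $C$.

Integrate over $0<\tau<\tau_*$. The first term contributes at most $\Phi/8$. The second contributes at most
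$$\Phi\int_0^\infty\min\{D^{-1},Cv^{-9/8}\}\,dv\le CD^{-1/9}\Phi .$$
Applying (2.1) to $h/\max(1,\|h\|_\infty)$ gives $\tau_*\le\Phi/\sqrt n$, so the third term contributes at most $\Phi/100$. For $D$ large we conclude that
$$\sum_{i\in S}\min(|h_i|,1)\le\Phi(h)/4 .$$

Apply this to $h/t$, and use also $\sum_{i\in S}\min(|h_i|,t)\le st$. With $\eta=\sqrt{D/s}\,\|Ah\|_2$, we get
$$\sum_{i\in S}\min(|h_i|,t)\le\frac14\sum_i\min(|h_i|,t)+s\min(\eta,t)\qquad(t>0).$$
On the finite set $\{0,\eta,|h_1|,\dots,|h_N|\}$, every $f\in\mathcal F$ agrees with a nonnegative combination of the functions $\min(\cdot,t)$, namely its piecewise linear interpolant. This proves (3.2). □

**Proof of Theorem 3.2.** Let $\mathcal P_{r,\alpha}(\hat x)\le\mathcal P_{r,\alpha}(x)$. Put $h=\hat x-x$, $\zeta=\|Ah\|_2$ and $L=\max(\|x\|_1,\|\hat x\|_1)$. We may assume $L>0$.

Define $f(t)=t^r-\alpha rL^{r-1}t$ on $[0,L]$, and $f(t)=f(L)$ for $t>L$. Then $f\in\mathcal F$ and
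$$(1-\alpha r)\min(t,L)^r\le f(t)\le t^r. \tag{5.7}$$
For $\|v\|_1\le L$ we have $F(v)=\mathcal P_{r,\alpha}(v)+\alpha\varphi(\|v\|_1)$, where $\varphi(t)=t^r-rL^{r-1}t$. On $[0,L]$, the function $\varphi$ is nondecreasing and satisfies $\varphi(t)\ge(1-r)L^{r-1}t$, with equality at $L$. Treating the cases $L=\|x\|_1$ and $L=\|\hat x\|_1$ separately, we obtain
$$F(\hat x)-F(x)\le\Theta:=(1-r)L^{r-1}\|h\|_1 .$$

For $0<t\le L$,
$$f(t)\ge tL^{r-1}\big((L/t)^{1-r}-1\big)\ge(1-r)L^{r-1}t\log(L/t).$$
Thus $\Theta\le F(h)/4$ if $\|h\|_\infty\le e^{-4}L$. Otherwise, (2.1) and $\|h\|_1\le2L$ give $L\le C\zeta$, and so $\Theta\le C\zeta^r$. In both cases, $\Theta\le F(h)/4+C\zeta^r$.

By subadditivity and (3.2),
$$F(\hat x)-F(x)\ge F(h)-2F(h_S)-2F(x_{S^c})\ge\tfrac12F(h)-2\|x_{S^c}\|_r^r-Cs^{1-r/2}\zeta^r .$$
Combine the two estimates, and use (5.7) together with $\|h\|_\infty\le2L$. This gives
$$\|h\|_r^r\le\frac C{1-\alpha r}\Big(\|x_{S^c}\|_r^r+s^{1-r/2}\zeta^r\Big). \tag{5.8}$$

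For model (1.2) we have $\zeta\le2\epsilon$, which proves (3.3). For model (1.3),
$$\zeta^2\le\|h\|_1\|Gh\|_\infty\le2\epsilon\|h\|_r .$$
Substituting this into (5.8) and solving the quadratic inequality in $\|h\|_r^{r/2}$ proves (3.4). □

**Proof of Theorem 3.3.** We adapt the volume argument of [8]. Let $A$ be any $m\times s^2$ matrix with unit columns, and suppose that a fraction $\rho$ of the supports satisfy (3.5). By (5.6) with $R=s$, a greedy choice gives at least $\rho\,2^{-s}s^{s/2}$ such supports with pairwise intersections at most $s/2$.

Let $\mathcal B=\{e:\|e\|_r^r\le s\}$ and $\delta^r=1/(4(B+1))$. For a chosen support $S$ and $e\in\delta\mathcal B$, inequality (3.5) gives
$$\|\Delta(A(\mathbf 1_S+e))-\mathbf 1_S\|_r^r\le s/4 .$$
Distinct chosen supports satisfy $\|\mathbf 1_S-\mathbf 1_{S'}\|_r^r\ge s$, so the sets $A(\mathbf 1_S+\delta\mathcal B)$ are disjoint. They all lie in $2^{1/r}A\mathcal B$. Comparing volumes in the range of $A$ gives
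$$\rho\le2^ss^{-s/2}\big(8(B+1)\big)^{m/r}.$$
Hence $\rho\le s^{-s/8}$ whenever $s\ge256$ and
$$m\le m_0:=\frac{rs\log s}{4\log(8(B+1))}.$$

By Bertrand's postulate, there is a prime $q$ with $m_0/4\le q^2\le m_0$. For large $s$ we have $q^4\ge s^2$. Keep any $s^2$ columns of the matrix in Section 4.2 with $d=3$. Its coherence is at most $6/\sqrt{m_0}$, as required. □

## 6. Conclusion

For $s\le cN$, the coherence bound $c/\sqrt{s\log(2s)}$ guarantees stable recovery by weighted $\ell_r-\alpha\ell_1$ minimization for every signal on almost every support. One constant serves the whole family of penalties and every number of columns, and the order is optimal for each fixed $r$.

The results concern global minimizers and feasible points whose penalty is at most that of the signal. They do not show that a particular non-convex algorithm finds such a point. We also do not claim that the power of $s$ in (3.4) is optimal. Since Theorem 3.3 uses stability, it remains open whether the logarithm is needed for exact $\ell_0$ uniqueness alone.
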